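# A short proof and a correction of the tail bounds for eigenvectors of large Gram-type matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading eigenvectors of the right Gram matrix estimate the latent factors of an approximate factor model. The main theorem of Zhang, Zhou, and Wang (2022) asserts three non-asymptotic bounds on their error for strongly mixing data: a Frobenius-norm tail bound, a bound on the mean and variance, and an entrywise tail bound. We give a short proof of the first two that quotes only the inequalities of Weyl and Davydov. The theorem cannot be proved exactly as printed, because parts of it are false. We prove the mean and variance bounds in full. We prove the Frobenius tail bound for exactly those mixing and tail exponents for which it is true, often with a smaller power of the deviation parameter. We refute the entrywise bound and prove a replacement.

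*Keywords:* Approximate factor model; Gram-type matrices; moment inequality; principal component analysis; strong mixing

## 1. Introduction

Principal component analysis of a $p\times T$ data matrix $\mathbf Y=(\boldsymbol y_1,\dots,\boldsymbol y_T)$ can be based on either of its Gram matrices. The left one, $\mathbf Y\mathbf Y^\top$, gives the principal directions, and the right one, $\mathbf Y^\top\mathbf Y$, gives the scores. For high-dimensional time series, the scores are usually interpreted through the approximate factor model (Chamberlain and Rothschild [8]),
$$
\mathbf Y=\mathbf A\mathbf F^\top+\mathbf U,\qquad\text{that is,}\qquad \boldsymbol y_t=\mathbf A\mathbf f_t+\boldsymbol u_t. \tag{1.1}
$$
Here $\mathbf A$ is a $p\times K$ loading matrix, $\mathbf F=(\mathbf f_1,\dots,\mathbf f_T)^\top$ contains the factors, and $\mathbf U=(\boldsymbol u_1,\dots,\boldsymbol u_T)$ is noise. The estimator $\widehat{\mathbf F}$ consists of the $K$ leading eigenvectors of $\mathbf Y^\top\mathbf Y$, scaled to length $\sqrt T$.

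The asymptotic theory of $\widehat{\mathbf F}$ is well developed. Bai and Ng [2] and Bai [1] obtained rates up to a random rotation, and Bai and Ng [3] removed the rotation under identifying restrictions such as $\mathbf F^\top\mathbf F=T\mathbf I_K$ with $\mathbf A^\top\mathbf A$ diagonal. Fan, Liao, and Mincheva [11] gave rates that are uniform in $t$. Simplified derivations are due to Bai and Ng [4] and Barigozzi [5]. Jiang, Uematsu, and Yamagata [13] and Barigozzi and Gersing [6] studied targets that involve no data-dependent rotation. These works concern convergence rates and limit laws. More recently, Zhang, Barigozzi, and Cho [17] proved finite-sample bounds under functional dependence, up to an alignment matrix and with logarithmic factors.

Exponential tail bounds for $\widehat{\mathbf F}-\mathbf F$ itself are the subject of Theorem 3.1 of Zhang, Zhou, and Wang [16]. Their conditions, recalled in Section 2.2, involve a mixing exponent $r_1$ and tail exponents $r_2$ for the noise and $r_3$ for the factors. The theorem asserts that
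$$
T^{-1}\|\widehat{\mathbf F}-\mathbf F\|_{\mathbb F}^2\lesssim (p^{-1}+T^{-1})\,s^4, \tag{1.2}
$$
$$
T^{-1}\mathbb E\|\widehat{\mathbf F}-\mathbf F\|_{\mathbb F}^2\lesssim p^{-1}+T^{-1},\qquad T^{-2}\operatorname{Var}\big(\|\widehat{\mathbf F}-\mathbf F\|_{\mathbb F}^2\big)\lesssim p^{-2}+T^{-2}, \tag{1.3}
$$
$$
\|\widehat{\mathbf F}-\mathbf F\|_{\max}\lesssim (p^{-1/2}+T^{-1})(\log T)^{2/r_3}s, \tag{1.4}
$$
where (1.2) and (1.4) each hold with probability at least $1-e^{-s}$.

We settle all three assertions. Put
$$
r=\min(r_2,r_3),\qquad \beta_0=\frac1{r_1}+\frac2r .
$$

- We prove (1.3) for all exponents.
- We prove (1.2) when $\beta_0\le4$, which includes every case with $r_1\ge1/2$. When $\beta_0>4$, it is false with a constant independent of $s$, and we prove it with the optimal power $s^{\beta_0}$.
- We show that (1.4) is false, even for independent bounded observations and fixed $s$, and we prove a corrected entrywise bound.

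The proof compares $\widehat{\mathbf F}$ with the least squares estimator that knows $\mathbf A$, and then applies one scalar moment inequality twice. It uses no rotation matrix, no separate analysis of $\mathbf F^\top\mathbf F$, $\mathbf U\mathbf F$ and $\mathbf U\mathbf U^\top$, and none of the eighth-order assumptions of [16]. The argument in [16] passes through $\tau$-mixing coefficients to the Bernstein inequality of Merlevède, Peligrad, and Rio [14]. The proof of that inequality combines a Cantor-type construction, adaptive truncation and coupling. We prove the inequality we need in about a page. Our description of the argument in [16] is based on its main text; we have not seen its supplement.

Several ingredients are borrowed. Perturbing the left Gram matrix by the inequalities of Weyl and of Davis and Kahan [9] is standard; see Yu, Wang, and Samworth [15] and, for factor models, [5, 11]. The comparison with least squares appears in [4, 5]. Alternating blocks go back to Bernstein [7], and we use an exponential supermartingale as in Freedman [12]. Our moment inequality is a relative of the one in [14], with a weaker Gaussian term. Accepting that loss lets us replace the multiscale construction by a self-improving bound on the best constant, a form of induction on scales.

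Section 2 fixes the notation and conditions, and Section 3 states the main result. Section 4 gives the counterexamples, and Section 5 concludes. All proofs are in Appendices A–C.

## 2. Notation and preliminary conditions

### 2.1. Notation

For a real random variable, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\mathbb F}$ is the Frobenius norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. The $k$th columns of $\mathbf A,\mathbf F,\widehat{\mathbf F}$ are $\boldsymbol a_k,\boldsymbol f_k,\widehat{\boldsymbol f}_k$. We assume $p,T\ge\max(K,2)$.

Constants, including those hidden in $\lesssim$, depend only on $K$, the constants in the conditions, and the exponent $\beta$ of Theorem 3.1. They never depend on $p$, $T$, $s$ or a moment order $q$. We use Markov's inequality in the form
$$
\mathbb P(|X|>e\|X\|_q)\le e^{-q}. \tag{2.1}
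$$
Weyl's inequality states that the $k$th largest eigenvalues of two symmetric matrices differ by at most the spectral norm of their difference.

Let $\alpha(n)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over all $t$, all $E\in\sigma\{(\mathbf f_j,\boldsymbol u_j):j\le t\}$ and all $E'\in\sigma\{(\mathbf f_j,\boldsymbol u_j):j\ge t+n\}$. Set $\alpha(0)=1$. Davydov's inequality [10] states that if $X$ and $X'$ are measurable for these two $\sigma$-algebras, respectively, and $1/a+1/b<1$, then
$$
|\operatorname{Cov}(X,X')|\le12\,\alpha(n)^{1-1/a-1/b}\|X\|_a\|X'\|_b. \tag{2.2}
$$

### 2.2. Conditions

The following are the conditions of [16].

**Condition 2.1.** The matrix $\mathbf A$ is nonrandom, and $p^{-1}\mathbf A^\top\mathbf A=\operatorname{diag}(\mu_1,\dots,\mu_K)$ with $\mu_k-\mu_{k+1}\ge d_0>0$ for $k<K$. The vectors $\mathbf f_t$ and $\boldsymbol u_t$ are centered and independent, and $\mathbb E\mathbf f_t\mathbf f_t^\top=\mathbf I_K$.

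**Condition 2.2.** $0<d_1\le\mu_K\le\mu_1\le d_2$.

**Condition 2.3.**

(i) The process $(\mathbf f_t,\boldsymbol u_t)$ is weakly stationary.

(ii) For some $r_1,C_1>0$ and all $n\ge1$, $\alpha(n)<\exp(-C_1n^{r_1})$.

(iii) Fix $\gamma>1/2$ and $C_2>0$. Call an array *sparse* if fewer than $C_2\log p$ of its entries lie in $(p^{-2-\gamma},(p^\gamma\log p)^{-1}]$ and fewer than $C_2$ exceed $(p^\gamma\log p)^{-1}$. We require
$$
\max_j\sum_i|\mathbb Eu_{it}u_{jt}|<C_2,\qquad \frac1{pT}\sum_{i,j,t,t'}|\mathbb Eu_{it}u_{jt'}|<C_2,
$$
and that for each $(i,i')$ both of the following arrays be sparse:
$$
S_1(i,i',j,j')=T^{-2}\sum_{t,t'}|\operatorname{Cov}(u_{it}u_{jt},\,u_{i't'}u_{j't'})|,
$$
$$
S_2(i,i',j_1,\dots,j_4)=T^{-4}\sum_{t_1,\dots,t_4}|\operatorname{Cov}(u_{it_1}u_{j_1t_1}u_{it_2}u_{j_2t_2},\,u_{i't_3}u_{j_3t_3}u_{i't_4}u_{j_4t_4})|.
$$

(iv) For some $b_1,b_2>0$ and $r_2,r_3>1$ with $r_1^{-1}+r_2^{-1}+r_3^{-1}>1$, and for all $x>0$,
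$$
\mathbb P(|u_{it}|>x)\le e^{-(x/b_1)^{r_2}},\qquad \mathbb P(|f_{tk}|>x)\le e^{-(x/b_2)^{r_3}}.
$$

We have made explicit several points that [16] leaves implicit.

- We read "distinct" $\mu_k$ as ordered and uniformly separated. Individual eigenvectors are not identified as the gap closes.
- The mixing coefficient is uniform in the time origin. Otherwise it would not restrict the dependence among times $1,\dots,T$.
- The loadings are nonrandom, as the covariance formula (1.3) of [16] presupposes. Loadings independent of $(\mathbf F,\mathbf U)$ are covered by conditioning.
- An entry equal to $(p^\gamma\log p)^{-1}$ is counted in the first class in (iii).
- The sign of $\widehat{\boldsymbol f}_k$ is chosen so that $\boldsymbol a_k^\top\mathbf Y\widehat{\boldsymbol f}_k\ge0$.

From Condition 2.3, our proof uses only (ii) and the following consequences:
$$
\|f_{tk}\|_q+\|u_{it}\|_q\lesssim q^{1/r}\quad(q\ge1),\qquad \|\mathbb E\boldsymbol u_t\boldsymbol u_t^\top\|\le C_2, \tag{2.3}
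$$
$$
\frac1T\sum_{t=1}^T\operatorname{Var}\{(\boldsymbol w^\top\boldsymbol u_t)^2\}\lesssim1+Tp^{-\gamma}\qquad\text{for all unit vectors }\boldsymbol w. \tag{2.4}
$$
The bounds (2.3) follow by integrating the tails and by bounding the norm of a symmetric matrix by its largest absolute row sum. Lemma C.3 proves (2.4).

These consequences are much weaker than the original condition. Independent standard normal noise satisfies them for all $p$ and $T$. For large $p$, it satisfies Condition 2.3(iii) only if $T\ge p^{2+\gamma}$, because $S_1(1,1,j,j)\ge1/T$ for every $j$.

## 3. Main results

If $\mathbf A$ were known, regressing each $\boldsymbol y_t$ on it would give
$$
\widetilde{\mathbf F}=\mathbf Y^\top\mathbf A(\mathbf A^\top\mathbf A)^{-1}=\mathbf F+\mathbf Z,\qquad z_{tk}=\frac{\boldsymbol a_k^\top\boldsymbol u_t}{\|\boldsymbol a_k\|^2}. \tag{3.1}
$$

**Theorem 3.1 (Tail bounds for $\widehat{\mathbf F}-\mathbf F$).** *Assume Conditions 2.1–2.3, and fix $\beta\ge\beta_0$ with $\beta>2$.*

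(i) *For every $s\ge1$, with probability at least $1-e^{-s}$,*
$$
T^{-1}\|\widehat{\mathbf F}-\mathbf F\|_{\mathbb F}^2\lesssim\Big(\frac1p+\frac1T\Big)s^\beta .
$$

(ii) *Both bounds in (1.3) hold.*

(iii) *There is $c>0$ such that, for $s\ge1$ with $s^\beta\le cT$, with probability at least $1-e^{-s}$,*
$$
\|\widehat{\mathbf F}-\mathbf F-\mathbf Z\|_{\max}\lesssim\Big(\frac1p+\sqrt{\frac{s^\beta}T}\Big)(s+\log T)^{1/r}. \tag{3.2}
$$
*If also $\|p^{-1/2}\boldsymbol a_k^\top\boldsymbol u_t\|_q\lesssim q^{1/r}$ for all $k$, $t$ and $q\ge1$, then with the same probability*
$$
\|\widehat{\mathbf F}-\mathbf F\|_{\max}\lesssim\Big(\frac1{\sqrt p}+\sqrt{\frac{s^\beta}T}\Big)(s+\log T)^{1/r}. \tag{3.3}
$$

When $\beta_0\le4$, the choice $\beta=4$ gives (1.2), and when $\beta_0<4$ a smaller choice improves it. If the constant in (1.2) is allowed to depend on $s$, then (i) gives (1.2) for all exponents. No relation between $p$ and $T$ is needed, and individual loadings need not be bounded.

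The extra hypothesis in (iii) holds, for example, for jointly Gaussian noise when $r\le2$. Under that hypothesis, (3.3) implies (1.4) if $ps^\beta\le cT$ and $r_3\le2r_2$.

The proof is organized around (3.1). Lemma C.1 bounds $\widehat{\mathbf F}-\widetilde{\mathbf F}$ deterministically by the error of the sample covariance matrix. Each entry of that error is an average of scalar mixing variables, and so is $T^{-1}\|\mathbf Z\|_{\mathbb F}^2$. Lemma C.2 controls both.

## 4. Sharpness and counterexamples

The models in this section have $K=1$ and $\mathbf A=\mathbf 1=(1,\dots,1)^\top$. Each family satisfies all of Conditions 2.1–2.3 with fixed constants.

### 4.1. The power of the deviation parameter

**Theorem 4.1 (The exponent $\beta_0$ cannot be lowered).** *Fix exponents $r_1,r_2,r_3$ as in Condition 2.3, and let $b<\beta_0$. There is a family of models, indexed by large $s$, with $p=T$ and $s^b/T\to0$, such that for any choice of sign*
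$$
\mathbb P\big(T^{-1}\|\widehat{\mathbf F}-\mathbf F\|_{\mathbb F}^2\ge1/2\big)>e^{-s}.
$$

The obstruction is a burst of height $s^{1/r}$ and duration $s^{1/r_1}$. The conditions allow it to occur with probability of order $e^{-s}$, and its squared length is of order $s^{\beta_0}$. Thus the conditions imply (1.2), uniformly in $s$, if and only if $\beta_0\le4$.

### 4.2. The entrywise bound

**Theorem 4.2 (Failure of (1.4)).** *There are two families of models with bounded observations, independent over time, with the following properties.*

(i) *In the first, $p=T^2$ and $\sqrt{2T}\,\|\widehat{\mathbf F}-\mathbf F\|_{\max}$ converges in law to $|\mathcal N(0,1)|$.*

(ii) *In the second, $T=64p^3$, $\mathbb E\boldsymbol u_t\boldsymbol u_t^\top=\mathbf I_p$, and $\mathbb P(\|\widehat{\mathbf F}-\mathbf F\|_{\max}\ge\sqrt2)\to1$.*

*In neither family can another choice of sign reduce these errors.*

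By (i), the term $T^{-1}$ in (1.4) must be replaced by at least $T^{-1/2}$, up to logarithms. By (ii), this change alone is not enough, since the conditions do not even imply entrywise consistency. Hence $\mathbf Z$ cannot be dropped from (3.2), and (3.3) needs an additional hypothesis.

## 5. Conclusions

The Frobenius-norm bounds in Theorem 3.1 of [16] follow from one deterministic comparison and one scalar moment inequality. The mean and variance bounds hold as stated, and the tail bound holds as stated exactly when $1/r_1+2/\min(r_2,r_3)\le4$. The entrywise bound is false, and the same comparison yields the replacements (3.2) and (3.3). We make no claim about the other theorems of [16].

## Appendix A: Proof of the main result

Put
$$
\widehat{\boldsymbol\Sigma}=T^{-1}\mathbf Y\mathbf Y^\top,\qquad \boldsymbol\Sigma=\mathbb E\widehat{\boldsymbol\Sigma}=\mathbf A\mathbf A^\top+T^{-1}\mathbb E\mathbf U\mathbf U^\top,\qquad \Delta=p^{-1}\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\mathbb F}.
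$$

*Step 1: the sample covariance matrix.* Let $m_i=1+\sum_k|a_{ik}|$. Then $\sum_im_i^2\lesssim p$ and $\|y_{it}\|_q\lesssim m_iq^{1/r}$. Apply Lemma C.2 to $(y_{it}y_{jt}-\mathbb Ey_{it}y_{jt})/(m_im_j)$, for which $V\lesssim T$. This gives
$$
\|\widehat\Sigma_{ij}-\Sigma_{ij}\|_q\lesssim m_im_j\{(q^\beta/T)^{1/2}+q^\beta/T\}.
$$
For $q\ge2$, Minkowski's inequality gives $\|\Delta\|_q^2\le p^{-2}\sum_{i,j}\|\widehat\Sigma_{ij}-\Sigma_{ij}\|_q^2$. Therefore, for all $q\ge1$,
$$
\|\Delta\|_q\lesssim(q^\beta/T)^{1/2}+q^\beta/T. \tag{A.1}
$$
Bounding the minimum below by $\Delta^2$ if $q^\beta\le T$, and by $\Delta$ otherwise, we obtain
$$
\|\min(\Delta^2,\Delta)\|_q\lesssim q^\beta/T. \tag{A.2}
$$

*Step 2: the regression error.* Fix $k$, and put $N=1+T/p$ and $\xi_t=z_{tk}^2-\mathbb Ez_{tk}^2$. We have $\sum_i|a_{ik}|\le\sqrt p\,\|\boldsymbol a_k\|$ and $\|\boldsymbol a_k\|^2\ge d_1p$. Hence (2.3) gives
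$$
\mathbb Ez_{tk}^2\lesssim p^{-1},\qquad \|\xi_t\|_q\lesssim q^{2/r}.
$$
In (2.4) we may assume $\gamma\le1$. Since $p^{-1}\le N/T$,
$$
\frac1T\sum_t\mathbb E\xi_t^2\lesssim p^{-2}+Tp^{-2-\gamma}\lesssim(N^2/T)^{1+\gamma}.
$$
Because $\gamma>1/2$, the number $b=6\gamma/(2\gamma-1)$ is finite and positive. Hölder's inequality gives $\|\xi_t\|_3\le\|\xi_t\|_2^{1/(1+\gamma)}\|\xi_t\|_b^{\gamma/(1+\gamma)}$. By concavity,
$$
V=\sum_t\|\xi_t\|_3^2\lesssim T\Big(\frac1T\sum_t\mathbb E\xi_t^2\Big)^{1/(1+\gamma)}\lesssim N^2 .
$$
Lemma C.2 now yields
$$
\Big\|\sum_tz_{tk}^2\Big\|_q\lesssim T/p+Nq^{\beta/2}+q^\beta\lesssim Nq^\beta. \tag{A.3}
$$

*Step 3: parts (i) and (ii).* Let $L=T^{-1}\|\widehat{\mathbf F}-\mathbf F\|_{\mathbb F}^2$. By (3.1) and Lemma C.1,
$$
L\lesssim p^{-2}+\min(\Delta^2,\Delta)+T^{-1}\|\mathbf Z\|_{\mathbb F}^2.
$$
By (A.2) and (A.3), $\|L\|_q\lesssim(p^{-1}+T^{-1})q^\beta$ for every $q\ge1$. Taking $q=s$ in (2.1) proves (i). Taking $q=1$ and $q=2$ proves (ii).

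*Step 4: part (iii).* Apply (A.1) and (2.1) with $q=s+2$. Outside an event of probability at most $e^{-s-2}$, we have $\Delta\lesssim(s^\beta/T)^{1/2}$. In particular, $\Delta\le d_1/2$ there if $c$ is small enough.

Next take $q=s+2+\log(KT)$. By Minkowski's inequality, $p^{-1/2}\|\boldsymbol y_t\|$ has $L^q$ norm at most $(p^{-1}\sum_i\|y_{it}\|_q^2)^{1/2}\lesssim q^{1/r}$. By (2.1) and a union bound, $\max_tp^{-1/2}\|\boldsymbol y_t\|\lesssim q^{1/r}$ outside an event of probability at most $e^{-s-2}$. Lemma C.1 then gives (3.2).

Under the extra hypothesis, the same union bound gives $\|\mathbf Z\|_{\max}\lesssim p^{-1/2}q^{1/r}$ outside a third such event. Since $3e^{-2}<1$, (3.3) follows. ∎

## Appendix B: Proofs of the results in Section 4

Let $\varepsilon_t,\varepsilon_t'$, $t\in\mathbb Z$, be independent variables, each equal to $0$ with probability $1/2$ and to each of $\pm\sqrt2$ with probability $1/4$. They are centered with unit variance. They satisfy the tail bounds of Condition 2.3(iv) with scale $6$ and any exponent above $1$. Since $K=1$, we omit the index $k$.

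**Proof of Theorem 4.1.** Choose $a$ with $\max(b,1/r_1)<a<\beta_0$, and put
$$
p=T=\lceil s^a\rceil,\qquad n=\lceil s^{1/r_1}\rceil,\qquad \pi=5e^{-s}.
$$
Let $\omega_j$ be independent Bernoulli$(\pi)$ variables, independent of everything else, and set $\eta_t=s^{1/r}\omega_{\lceil t/n\rceil}\varepsilon'_t$.

- If $r=r_3$, take $f_t=\varrho(\varepsilon_t+\eta_t)$ and $\boldsymbol u_t=\mathbf 0$, where $\varrho=(1+\pi s^{2/r})^{-1/2}$.
- Otherwise, take $f_t=\varepsilon_t$ and $\boldsymbol u_t=\eta_t\mathbf 1$, and put $\varrho=1$.

We check the conditions for large $s$. Both processes are white noise with constant variance, and $f_t$ has variance one. For $h\ge n$ we have $\alpha(h)=0$. For $1\le h<n$, the past and future are conditionally independent given a single $\omega_j$, so
$$
\alpha(h)\le\pi<e^{-s/2}<e^{-h^{r_1}/2}.
$$
Each $X\in\{\eta_t,\varrho(\varepsilon_t+\eta_t)\}$ satisfies
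$$
\mathbb P(X\ne0)\le2/3,\qquad \mathbb P(|X|>\sqrt2)\le e^{-s/2},\qquad |X|\le3s^{1/r}.
$$
These bounds imply $\mathbb P(|X|>x)\le e^{-(x/6)^r}$ for all $x>0$. Finally, each absolute moment of the noise of order $1,\dots,8$ is at most $16s^8\pi$. This is eventually smaller than any fixed negative power of $p$, so Condition 2.3(iii) holds.

Consider the event
$$
\omega_1=1,\qquad \omega_2=\dots=\omega_T=0,\qquad \sum_{t=1}^n(\varepsilon_t')^2\ge n,\qquad \sum_{t=n+1}^T\varepsilon_t^2\ge T-n .
$$
By the symmetry of the binomial law, its probability is at least $\pi(1-\pi)^T/4>e^{-s}$. On this event, $\|\boldsymbol\varepsilon+\boldsymbol\eta\|\ge s^{\beta_0/2}-\sqrt{2T}$.

In both models $\mathbf Y=\varrho\mathbf 1(\boldsymbol\varepsilon+\boldsymbol\eta)^\top$. Thus $\widehat{\boldsymbol f}=\tau(\boldsymbol\varepsilon+\boldsymbol\eta)$, where $|\tau|=\sqrt T/\|\boldsymbol\varepsilon+\boldsymbol\eta\|=o(1)$ uniformly on the event. Keeping only the coordinates $t>n$, we get
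$$
\|\widehat{\boldsymbol f}-\boldsymbol f\|^2\ge(\varrho-|\tau|)^2(T-n)=(1-o(1))T. \qquad ∎
$$

**Proof of Theorem 4.2.** (i) Take $f_t=\varepsilon_t$ and $\mathbf U=\mathbf 0$. The conditions are immediate. When $\boldsymbol f\ne\mathbf 0$, we have $\widehat{\boldsymbol f}=\sqrt T\boldsymbol f/\|\boldsymbol f\|$, and so
$$
\|\widehat{\mathbf F}-\mathbf F\|_{\max}=\sqrt2\,\big|(T^{-1}\|\boldsymbol f\|^2)^{-1/2}-1\big|.
$$
The opposite sign gives a larger error. Since $\operatorname{Var}(\varepsilon_t^2)=1$, the central limit theorem and the delta method prove the claim.

(ii) Let $p$ be a power of two, and let $\boldsymbol h_1=\mathbf 1,\boldsymbol h_2,\dots,\boldsymbol h_p\in\{\pm1\}^p$ be the orthogonal columns of a Hadamard matrix. Take $f_t=\varepsilon_t$ and $\boldsymbol u_t=\varepsilon_t'\boldsymbol h_{J_t}$. Here the $J_t$ are uniform on $\{1,\dots,p\}$, and all these variables are independent.

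Each $u_{it}$ has the law of $\varepsilon_t$, and $\mathbb E\boldsymbol u_t\boldsymbol u_t^\top=\mathbf I_p$. A covariance in $S_1$ or $S_2$ vanishes unless its two arguments share a time index. Hence $S_1\le4/T$ and $S_2\le64/T=p^{-3}$, and the conditions hold with $\gamma=1$ and $C_2=2$.

With probability $1-\{1-1/(16p)\}^T\to1$, some $t$ has $\varepsilon_t=\sqrt2$, $\varepsilon_t'=-\sqrt2$ and $J_t=1$. For this $t$, $\boldsymbol y_t=\mathbf 0$. Also $\mathbf Y\ne\mathbf 0$ with probability tending to one, and then $\widehat{\boldsymbol f}$ lies in the range of $\mathbf Y^\top$. So $\widehat f_t=0$ for either sign, while $f_t=\sqrt2$. ∎

## Appendix C: Technical lemmas

**Lemma C.1 (Comparison with least squares).** *For every realization,*
$$
T^{-1}\|\widehat{\mathbf F}-\widetilde{\mathbf F}\|_{\mathbb F}^2\lesssim p^{-2}+\min(\Delta^2,\Delta).
$$
*If $\Delta\le d_1/2$, then also $\|\widehat{\mathbf F}-\widetilde{\mathbf F}\|_{\max}\lesssim(\Delta+p^{-1})\max_tp^{-1/2}\|\boldsymbol y_t\|$.*

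**Proof.** Put $\mathbf B=\mathbf A\mathbf A^\top/p$, $\widehat{\mathbf B}=\widehat{\boldsymbol\Sigma}/p$ and $\delta=\|\widehat{\mathbf B}-\mathbf B\|$. By (2.3), $\delta\le\Delta+C_2/p$. The nonzero eigenvalues of $\mathbf B$ are the $\mu_k$, with unit eigenvectors $\boldsymbol w_k=\boldsymbol a_k/\|\boldsymbol a_k\|$. The $k$th column of $\widetilde{\mathbf F}$ is $\widetilde{\boldsymbol f}_k=\mathbf Y^\top\boldsymbol w_k/\sqrt{p\mu_k}$.

If $\Delta>d_1/2$, then
$$
T^{-1}\|\widehat{\boldsymbol f}_k-\widetilde{\boldsymbol f}_k\|^2\le2+2\boldsymbol w_k^\top\widehat{\mathbf B}\boldsymbol w_k/\mu_k\lesssim1+\Delta\lesssim\min(\Delta^2,\Delta).
$$

Now suppose $\Delta\le d_1/2$, and let $\widehat\mu_k$ be the $k$th largest eigenvalue of $\widehat{\mathbf B}$. Weyl's inequality gives $|\widehat\mu_k-\mu_k|\le\delta$. Since $\boldsymbol\Sigma/p-\mathbf B$ is positive semidefinite, it also gives $\widehat\mu_k\ge\mu_k-\Delta\ge d_1/2$. The unit vector $\widehat{\boldsymbol w}_k=\mathbf Y\widehat{\boldsymbol f}_k/\|\mathbf Y\widehat{\boldsymbol f}_k\|$ satisfies
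$$
\widehat{\mathbf B}\widehat{\boldsymbol w}_k=\widehat\mu_k\widehat{\boldsymbol w}_k,\qquad \widehat{\boldsymbol w}_k^\top\boldsymbol w_k\ge0,\qquad \widehat{\boldsymbol f}_k=\mathbf Y^\top\widehat{\boldsymbol w}_k/\sqrt{p\widehat\mu_k}.
$$
Hence $\|(\mathbf B-\mu_k\mathbf I)\widehat{\boldsymbol w}_k\|\le2\delta$. The component of $\widehat{\boldsymbol w}_k$ orthogonal to $\boldsymbol w_k$ therefore has length at most $2\delta/\min(d_0,d_1)$. Together with the sign condition, this gives $\|\widehat{\boldsymbol w}_k-\boldsymbol w_k\|\lesssim\delta$.

It follows that $\boldsymbol v_k=\widehat\mu_k^{-1/2}\widehat{\boldsymbol w}_k-\mu_k^{-1/2}\boldsymbol w_k$ has $\|\boldsymbol v_k\|\lesssim\delta$, and
$$
\widehat f_{tk}-\widetilde f_{tk}=p^{-1/2}\boldsymbol y_t^\top\boldsymbol v_k .
$$
The Cauchy–Schwarz inequality gives the entrywise bound. Squaring and averaging over $t$ gives $\boldsymbol v_k^\top\widehat{\mathbf B}\boldsymbol v_k$. This is $\lesssim\delta^2\lesssim p^{-2}+\min(\Delta^2,\Delta)$, because $\|\widehat{\mathbf B}\|\lesssim1$ and $\Delta\lesssim1$. ∎

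**Lemma C.2 (Moments of mixing sums).** *Assume Condition 2.3(ii), and let $\beta\ge1/r_1+2/r$ with $\beta>2$. Let $\xi_t$ be a centered function of $(\mathbf f_t,\boldsymbol u_t)$ with $\|\xi_t\|_q\lesssim q^{2/r}$ for all $q\ge1$. Then, with $V=\sum_{t=1}^T\|\xi_t\|_3^2$,*
$$
\Big\|\sum_{t=1}^T\xi_t\Big\|_q\lesssim(Vq^\beta)^{1/2}+q^\beta\qquad(q\ge1).
$$

**Proof.** For an interval $I\subset\{1,\dots,T\}$, put $S_I=\sum_{t\in I}\xi_t$ and $V_I=\sum_{t\in I}\|\xi_t\|_3^2$. Let $M\ge1$ be the least number such that
$$
\|S_I\|_q\le M\{(V_Iq^\beta)^{1/2}+q^\beta\}\qquad\text{for all intervals }I\text{ and all }q\ge1.
$$
It is finite, since Minkowski's inequality gives $M\lesssim T$. We show that $M\lesssim M^{2/\beta}$. As $\beta>2$, this proves $M\lesssim1$.

*Step 1: blocks.* Fix $I$ and $s\ge1$, and let $\ell=\lceil(12s/C_1)^{1/r_1}\rceil$. Then
$$
\ell\lesssim s^{1/r_1}\le s^\beta,\qquad \sum_{h\ge1}\alpha(h\ell)^{1/12}\le\sum_{h\ge1}e^{-sh^{r_1}}\lesssim e^{-s}. \tag{C.1}
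$$
Cut $I$ into consecutive blocks $I_1,I_2,\dots$ of length $\ell$, the last possibly shorter. Put $W_j=S_{I_j}$, and note that $V_{I_j}\lesssim\ell\lesssim s^\beta$.

For $1\le q\le s$, the definition of $M$ gives $\|W_j\|_q\lesssim M(sq)^{\beta/2}$. Minkowski's inequality gives $\|W_j\|_q\lesssim\ell q^{2/r}\lesssim s^\beta$. The geometric mean of these two bounds, with weights $2/\beta$ and $1-2/\beta$, is
$$
\|W_j\|_q\le C_0M^{2/\beta}s^{\beta-1}q\qquad(1\le q\le s). \tag{C.2}
$$
Define
$$
x=x(s)=(V_Is^\beta)^{1/2}+C_0M^{2/\beta}s^\beta,\qquad \lambda=\frac s{100x},\qquad H_j=e^{\lambda\min(|W_j|,x)} .
$$
We have $\|\min(|W_j|,x)\|_q\le qx/s$ for all $q\ge1$. This follows from (C.2) for $q\le s$ and is trivial for $q>s$. Expanding the exponential and using $q^q\le e^qq!$, we get $\mathbb EH_j^{12}\le\sum_{q\ge0}(0.12e)^q<2$.

*Step 2: truncation.* By (2.2), $\|W_j\|_2^2\lesssim V_{I_j}$. By the Minkowski and Cauchy–Schwarz inequalities, $\|W_j\|_3^2\le\ell V_{I_j}$. Since $\ell^{1/2}\lesssim s^{\beta-1}$, Hölder's inequality gives
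$$
\sum_j\mathbb E(W_j^2H_j)\le\sum_j\|W_j\|_2\|W_j\|_3\|H_j\|_6\lesssim\ell^{1/2}V_I\lesssim x^2/s. \tag{C.3}
$$
On $\{W_j>x\}$ we have $W_j^2H_j\ge x^2e^{s/100}$. Therefore
$$
\mathbb P(\max_jW_j>x)\lesssim e^{-s/100}. \tag{C.4}
$$
Let $g_j=e^{\lambda\min(W_j,x)}-1$. Taylor's formula gives $g_j\le\lambda W_j+\lambda^2W_j^2H_j$ and $|g_j|\le\lambda|W_j|H_j$. By (C.3) and Hölder's inequality,
$$
\sum_j\mathbb Eg_j\lesssim s,\qquad \sum_j\|g_j\|_{12/5}^2\le\lambda^2\sum_j\|W_j\|_3^2\|H_j\|_{12}^2\lesssim\lambda^2\ell V_I\lesssim s^2. \tag{C.5}
$$

*Step 3: conditioning.* Let $\mathcal G_j$ be generated by the variables $(\mathbf f_t,\boldsymbol u_t)$ in the first $j$ blocks, and let it be trivial for $j\le0$. Put
$$
R_j=\mathbb E(g_j\mid\mathcal G_{j-2})-\mathbb Eg_j,\qquad D_j=\lambda\min(W_j,x)-\mathbb E(g_j\mid\mathcal G_{j-2}).
$$
Since $1+y\le e^y$, we have $\mathbb E(e^{D_j}\mid\mathcal G_{j-2})\le1$. Also $D_j$ is $\mathcal G_j$-measurable. Iterating separately over odd and even $j$, and then using the Cauchy–Schwarz inequality, gives $\mathbb E\exp(\frac12\sum_jD_j)\le1$. Hence
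$$
\mathbb P\Big(\sum_jD_j>2s\Big)\le e^{-s}. \tag{C.6}
$$

We have $R_1=R_2=0$. For $3\le i\le j$, the variable $R_i$ is $\mathcal G_{i-2}$-measurable, and $j-i+1$ full blocks separate $I_{i-2}$ from $I_j$. Apply (2.2) with exponents $2$ and $12/5$, noting that $\|R_i\|_2\le\|g_i\|_{12/5}$:
$$
|\mathbb ER_iR_j|=|\operatorname{Cov}(R_i,g_j)|\lesssim\alpha((j-i+1)\ell)^{1/12}\|g_i\|_{12/5}\|g_j\|_{12/5}.
$$
Summing with (C.1) and (C.5) gives $\mathbb E(\sum_jR_j)^2\lesssim s^2e^{-s}$. By Chebyshev's inequality,
$$
\mathbb P\Big(\sum_jR_j>s\Big)\lesssim e^{-s}. \tag{C.7}
$$

*Step 4: conclusion.* Outside the events in (C.4), (C.6) and (C.7),
$$
\lambda S_I=\sum_j(D_j+R_j+\mathbb Eg_j)\lesssim s .
$$
The same argument applies to $-\xi_t$. So $\mathbb P\{|S_I|>Cx(s)\}\le Ce^{-s/100}$ for every $s\ge1$.

Fix $q\ge1$. For $u\ge1$ we have $x(uq)\le u^\beta x(q)$. Hence $\zeta=\{|S_I|/(Cx(q))\}^{1/\beta}$ satisfies $\mathbb P(\zeta>u)\le Ce^{-uq/100}$ for $u\ge1$. Integrating,
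$$
\mathbb E\zeta^{\beta q}\le1+C\,\Gamma(\beta q+1)(100/q)^{\beta q}\le1+C(100\beta)^{\beta q}.
$$
Thus $\|S_I\|_q\lesssim x(q)\lesssim M^{2/\beta}\{(V_Iq^\beta)^{1/2}+q^\beta\}$ for all $I$ and $q$. None of the constants depends on $M$, so $M\lesssim M^{2/\beta}$. ∎

**Lemma C.3 (Fourth moments of the noise).** *Condition 2.3 implies (2.4).*

**Proof.** Define a symmetric $p^2\times p^2$ matrix $\mathbf Q$ by
$$
Q_{(i,i'),(j,j')}=T^{-1}\sum_t|\operatorname{Cov}(u_{it}u_{jt},u_{i't}u_{j't})|.
$$
Each entry is $\lesssim1$ by (2.3), and is at most $TS_1(i,i',j,j')$. By sparsity, every row sum is
$$
\lesssim p^2\cdot Tp^{-2-\gamma}+\log p\cdot T(p^\gamma\log p)^{-1}+1\lesssim1+Tp^{-\gamma}.
$$
The same bound therefore holds for $\|\mathbf Q\|$. The left side of (2.4) is at most the quadratic form of $\mathbf Q$ at the unit vector $(|w_iw_{i'}|)_{i,i'}$. ∎
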